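# Exponentially Accurate Imputation for Variable Selection with Missing Covariates in Markov Random Fields

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask when a sample with missing covariates can be imputed once and then analyzed, by any method, as though nothing had been missing. Suppose that, given the response and other fully observed variables, the $p$ incomplete covariates form a Markov random field on a known graph of bounded degree. Suppose that they are observed conditionally independently, with probabilities that are bounded below and may depend on the response and on the covariate's own value. If the local models are bounded, analytic and uniformly identifiable, we convert $n$ incomplete records into $\lfloor cn\rfloor$ complete records whose joint law is within total variation $Cpe^{-cn}$ of an independent sample from the true distribution. Complete-data guarantees for variable selection then carry over, at the reduced sample size, for $p$ up to exponential in $n$. No decay of correlations is needed. The imputations come from one crudely fitted model, whose error is cancelled by deleting further entries in a nonignorable way. We show that the order $\log p$ of the required sample size is optimal, and that the conclusion can fail in polynomial dimension when the graph is unknown.

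*Key words and phrases:* Bernoulli factory, imputation, Le Cam deficiency, Markov random field, nonignorable missing data, variable selection.

## 1. Introduction

With complete data, variable selection comes with a wide range of guarantees. These include the oracle property of penalized likelihood (Fan and Li (2001)), exact conditional tests, and finite-sample control of the false discovery rate (Candès, Fan, Janson and Lv (2018)). When covariates are missing, each guarantee has to be established again, often for a likelihood that cannot be evaluated.

Garcia, Ibrahim and Zhu (2010) proposed a way around the likelihood. Their $\mathrm{IC}_Q$ criterion draws the missing values from their conditional distribution at a single preliminary estimate, and compares models by the complete-data log-likelihood averaged over those draws. They studied its selection consistency for a fixed number of covariates, missing at random (MAR) or not (NMAR). Their device suggests a much stronger goal: that draws from one fitted model should yield a data set on which *every* complete-data procedure is valid.

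Ordinary imputation does not meet this goal. It needs special combining rules, whose validity depends on the analysis that follows (Rubin (1987) and Meng (1994)). High-dimensional theory has therefore treated one procedure at a time. Examples are corrected and imputed versions of the Lasso (Loh and Wainwright (2012), and Chandrasekher, El Alaoui and Montanari (2020)), debiased intervals (Wang, Wang, Balakrishnan and Singh (2019)), pairwise pseudo likelihood for NMAR data (Zhao, Yang and Ning (2018)), and logistic regression with an unknown covariate law (Ray Choudhury, Verchand, Samworth and Pananjady (2026)). The knockoff method of Koyuncu and Yener (2022) takes the covariate law as known.

Our goal is a bound on a deficiency in the sense of Le Cam (1964). Related constructions include sample amplification (Axelrod, Garg, Han, Sharan and Valiant (2022)) and reductions between noise distributions (Lou, Bresler and Pananjady (2024)). The difficulty here is the number of nuisance parameters. Individual Ising parameters can be estimated from order $\log p$ incomplete records (Goel, Kane and Klivans (2019)). Estimating the joint law in total variation, however, takes order $p$ records even when nothing is missing (Devroye, Mehrabian and Reddad (2020)). For $p\gg n$, one must therefore impute from a model that is far from the truth.

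We show that this error can be cancelled exactly. If entries are deleted with suitable value-dependent probabilities, the true conditional law of the deleted values becomes the conditional law under the fitted model. The deletion probabilities involve the unknown parameters, but coins with exactly those probabilities can be made from other incomplete records. For regular Markov fields on a known graph of bounded degree, with conditionally independent MAR or NMAR missingness, this gives a constant fraction of complete records once $n$ exceeds a multiple of $\log p$. We know of no earlier result of this kind for general dependent covariates with $p\gg n$.

Several ingredients are borrowed. The identity behind Theorem 1 is an auxiliary variable construction from Monte Carlo computation, where all its factors are known (Edwards and Sokal (1988), Higdon (1998), and Maclaurin and Adams (2014)). The coins use Bernoulli factories (Keane and O'Brien (1994), and Nacu and Peres (2005)). Their independence comes from the coding method of Besag (1974), which Huang and Janson (2020) combined with sample splitting to construct knockoffs. The identification of NMAR mechanisms through other variables follows D'Haultfœuille (2010) and Li, Miao, Shpitser and Tchetgen Tchetgen (2023).

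Section 2 describes the model and the procedure. Section 3 states the main theorem, two lower bounds, and an extension to sparse logistic regression with a marginal covariate model. Section 4 gives examples, and Section 5 discusses limitations. Proofs of the theorems are in the Appendix.

## 2. Imputation for Regression Models with Missing Data

### 2.1. Model formulation

We have $n$ independent copies of $(v,z,r)$. Here $v=(x,y)$ contains the response and any fully observed covariates, and its law is not modeled. The vector $z=(z_1,\ldots,z_p)$ contains the other covariates, and $z_j$ is observed when $r_j=1$. Write $P$ for the law of $(v,z)$. Densities in $z_j$ are taken with respect to a probability measure $\mu_j$, so $z_j$ may be discrete or continuous.

Let $G$ be a known graph on $\{1,\ldots,p\}$ with degrees at most $\Delta$. Let $N_j$ be the set of neighbors of $j$, and call $B_j=N_j\cup\{j\}$ its *block*. Covariate $j$ has an unknown parameter $\theta_j$ in a known compact set $\Theta_j\subset[-M,M]^{d_j}$, where $d_j\le d$ and $M\ge1$. The functions $f_j$ and $\pi_j$ below have known form.

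**(C1)** The density $f(z|v)$ is positive, and $f(z_j|z_{-j},v)=f_j(z_j|z_{N_j},v;\theta_j)$ for all $j$, $z$ and $v$.

**(C2)** Given $(v,z)$, the $r_j$ are independent with success probabilities $\pi_j(z_j,v;\theta_j)$. On $\Theta_j$ we have $\rho\le\pi_j\le1$, where $\rho>0$.

**(C3)** As functions of the parameter, $f_j$ and $\pi_j$ are holomorphic on the set $\Theta_j^+$ of complex vectors within sup-norm distance $1/M$ of $\Theta_j$. They are real at real points of $\Theta_j^+$, and their moduli lie in $[1/M,M]$ throughout $\Theta_j^+$, for all values of the data.

**(C4)** With $t_j(\theta)=f_j(z_j|z_{N_j},v;\theta)\,\pi_j(z_j,v;\theta)$, we have
$$E\{t_j(\theta)-t_j(\theta_j)\}^2\ge M^{-1}\|\theta-\theta_j\|^2\quad\text{for all real }\theta\in\Theta_j^+ .$$

The constants $\Delta,d,M,\rho$ are known. Condition (C2) allows missingness to depend on both the response and the missing value. Condition (C4) says that $\theta_j$ is identified from the records in which the neighbors of $j$ are observed.

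The graph need not say anything about which covariates are important. In a generalized linear model with canonical link, $f(y|x,z)\propto h(y)\exp\{y(x^T\gamma+z^T\beta)\}$, and Bayes' rule gives
$$f(z|x,y)\propto f(z|x,y_0)\exp\{(y-y_0)z^T\beta\}. \tag{2.1}$$
If the covariates are Markov with respect to $G$ at one response value $y_0$, they are therefore Markov at every value, whatever $\beta$ is.

### 2.2. Imputation from a working model

Fix a reference point $z^\circ$. Let $z^{(j)}$ be $z$ with its coordinates above $j$ replaced by those of $z^\circ$. A telescoping product (Brook (1964)) gives
$$f(z|v)\propto\prod_{j=1}^p\psi_j(z_{B_j},v;\theta_j),\qquad
\psi_j=\frac{f_j(z_j\mid z^{(j)}_{N_j},v;\theta_j)}{f_j(z_j^\circ\mid z^{(j)}_{N_j},v;\theta_j)} .$$
Given estimates $\hat\theta_j$, define the working model $\hat f(z|v)\propto\prod_j\psi_j(z_{B_j},v;\hat\theta_j)$. Then
$$f(z|v)\propto\hat f(z|v)\prod_{j=1}^p w_j,\qquad w_j=\frac{\psi_j(z_{B_j},v;\theta_j)}{\psi_j(z_{B_j},v;\hat\theta_j)}. \tag{2.2}$$
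Each $w_j$ may be close to one while their product is highly variable. If block $j$ is discarded with probability proportional to $1/w_j$, however, that probability cancels the factor $w_j$. If the block is kept, $w_j$ is fixed by the retained values. In both cases $w_j$ drops out of the conditional law of the values to be imputed.

### 2.3. Completion procedure

Split the sample into pilot records, donor records, and $m$ target records. Compute the $\hat\theta_j$ from the pilot records by the local least squares criterion (A.1). Put
$$\rho_0=\rho/2,\qquad \rho_1=1-(1-\rho_0)^{1/(\Delta+1)},\qquad \lambda=\rho_1^{\Delta+1}.$$
Each target record is processed as follows.

*Step 1.* Retain each observed $z_j$ with probability $\rho_0/\pi_j(z_j,v;\theta_j)$. The resulting retention indicators are independent Bernoulli$(\rho_0)$ variables, independent of $(v,z)$.

*Step 2.* For each $k$, draw $\Delta+1$ independent Bernoulli$(\rho_1)$ variables, conditioned on their maximum being the retention indicator of $z_k$. Give a different one to each block containing $k$. Give block $j$ a further $\Delta+1-|B_j|$ fresh Bernoulli$(\rho_1)$ variables, and call it *available* if all its variables equal one. Blocks are then available independently with probability $\lambda$, independently of $(v,z)$, and an available block is fully observed.

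*Step 3.* Discard every unavailable block. Discard an available block $j$ with probability $(1-\lambda)g_j$, where
$$g_j=\frac1\lambda\Big(\frac{1+\lambda/2}{w_j}-1\Big).$$
Given $(v,z)$, blocks are thus discarded independently, with probabilities
$$(1-\lambda)+\lambda(1-\lambda)g_j=\frac{(1-\lambda)(1+\lambda/2)}{w_j}. \tag{2.3}$$

*Step 4.* Let $U$ be the union of the remaining blocks. Draw $z^*$ from $\hat f(\cdot|v)$ conditioned on $z^*_U=z_U$, and output $(v,z^*)$.

The probabilities $\rho_0/\pi_j$ and $g_j$ involve the true $\theta_j$, and we do not estimate them. The Appendix shows how to toss coins with exactly these probabilities by reading donor records. If the donors run out, the output is arbitrary. Step 4 is the only operation involving the joint law of the covariates, and it is the same kind of draw that $\mathrm{IC}_Q$ requires.

## 3. Theoretical Results

We first record the identity on which the procedure rests.

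**Theorem 1.** *Let $f$ and $\hat f$ be densities with $f(z)\propto\hat f(z)\prod_jw_j(z_{B_j})$, and let the constants $c_j$ satisfy $0<c_j\le w_j$. Given $z\sim f$, discard the blocks independently with probabilities $c_j/w_j(z_{B_j})$, and let $U$ be the union of the others. If $z^*$ is drawn from $\hat f$ conditioned on $z^*_U=z_U$, then $z^*\sim f$.*

Write $Q$ for the joint law of the output of a procedure, and $d_{TV}$ for total variation distance. Our main result is the following.

**Theorem 2.** *Assume* (C1)–(C4).

(a) *There are $c,C>0$, depending only on $(\Delta,d,M,\rho)$, such that for all $n$ and $p$ the completion procedure with $m=\lfloor cn\rfloor$ satisfies*
$$d_{TV}(Q,P^{\otimes m})\le Cpe^{-cn}. \tag{3.1}$$

(b) *If the $\pi_j$ are known and $1/2\le\rho<1$, then the procedure with $\rho_0=\rho$ satisfies a bound of the form* (3.1) *for every $m\le\{1-C'(1-\rho)^{1/(\Delta+1)}\}n$, where $C'$ depends only on $(\Delta,d,M)$.*

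Apply any complete-data procedure to the output, and consider any loss with values in $[0,1]$. By (3.1), its expected loss differs by at most $Cpe^{-cn}$ from its expected loss on $m$ genuine complete records. This covers the probability of selecting the true model, the level and power of a test, the coverage of an interval computed after selection, and the false discovery rate. Limit distributions carry over when $\log p\le cn/2$. The analysis can be chosen after the imputation and needs no combining rule.

The constant $M$ is arbitrary, so fields with phase transitions and long-range dependence are allowed. The constant $\rho$ in part (a) is also arbitrary, so the missing entries may form a giant connected set in every record. Part (b) says that, with a known mechanism, the fraction of records lost tends to zero with the missing rate.

The next theorem shows that neither the range of dimensions nor the knowledge of the graph can be dispensed with.

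**Theorem 3.** *Let the covariates be binary and let $v$ be constant. Let entries be observed completely at random and independently, with a known fixed probability $\rho\in(0,1)$. In each case below, every sequence of procedures that outputs one complete record satisfies $\sup_Pd_{TV}(Q,P)\to1$ as $n\to\infty$.*

(a) *The covariates are independent with unknown means in $[1/4,3/4]$, and $\log p\ge Cn$ for a sufficiently large $C=C(\rho)$.*

(b) *The covariates follow an Ising model with coefficients bounded by one on an unknown graph of maximum degree one, and $p\ge n^9$.*

Part (b) is caused by weak interactions at unknown places. A sparse response model creates interactions at unknown places when the Markov property is assumed for the marginal law of $z$, as is natural in the factorization $f(y|z)f(z)$ of Garcia, Ibrahim and Zhu (2010). These particular interactions can still be handled.

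**Theorem 4.** *Let $z\in\{0,1\}^p$ follow an Ising model on a known graph with degrees at most $\Delta$. Let $y$ given $z$ follow a logistic regression with at most $s$ nonzero slopes, in unknown positions. Suppose all coefficients are bounded by $M$, and the $r_j$ are independent given $(y,z)$, with unknown success probabilities $\pi_j(y)\ge\rho$. Then some procedure outputs $m=\lfloor cn\rfloor$ records with*
$$d_{TV}(Q,P^{\otimes m})\le C\,\frac{\log(np)}{\sqrt n},$$
*where $c,C>0$ depend only on $(\Delta,s,M,\rho)$.*

Neither Theorem 2 nor Theorem 4 requires the nonzero regression coefficients to be bounded away from zero. The completed data therefore reproduce signals that are too weak to be selected reliably.

## 4. Examples

### 4.1. Example 1: nonignorably missing binary covariates

Let $y$ be binary with $\eta\le P(y=1)\le1-\eta$, and let
$$f(z|y)\propto\exp\Big\{\sum_j(\alpha_j+\beta_jy)z_j+\sum_{\{j,k\}\in G}J_{jk}z_jz_k\Big\},\qquad z\in\{0,1\}^p,$$
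with bounded coefficients. Then $y$ given $z$ follows a logistic regression with slopes $\beta_j$. Let the four probabilities $\pi_j(z_j,y)\in[\rho,1]$ be unknown and unrestricted, and suppose each $j$ has a neighbor $k$ with $|J_{jk}|\ge\eta$.

Conditions (C1)–(C3) are immediate, with $\theta_j$ consisting of $\alpha_j$, $\beta_j$, the $J_{jk}$ and these four probabilities. For (C4), fix $y$ and two values of $z_{N_j}$ that differ only at $k$. Let $T$ be the $2\times2$ matrix with entries $P(z_j=a,r_j=1\mid z_{N_j},y)$, with columns indexed by $a$, and let $\xi_a=1/\pi_j(a,y)$. Then $T\xi=\mathbf 1$, and $|\det T|$ is bounded below. Any other parameter value gives $T'\xi'=\mathbf 1$, so
$$\xi-\xi'=T^{-1}(T'-T)\xi'.$$
Thus differences in $\pi_j$, then in $f_j=t_j/\pi_j$, and then in $\theta_j$ are bounded by constant multiples of the largest difference in $t_j$. Every value of $(y,z_{B_j})$ has probability bounded below, and (C4) follows.

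Now apply Fisher's exact test at level $\alpha/p$ to $(z_j,y)$ among the completed records with $z_{N_j}=0$. The log odds ratio of this table is $\beta_j$, so the probability of any false selection is at most $\alpha+Cpe^{-cn}$. Both rows of the table contain order $n$ records, with success probabilities that differ by order $|\beta_j|$. Hoeffding's bounds for binomial and hypergeometric tails show that all covariates with
$$|\beta_j|\ge C\{\log(np/\alpha)/n\}^{1/2}$$
are selected, with probability at least $1-n^{-1}-Cpe^{-cn}$. No sparsity is assumed, and the sample need not contain any complete case.

### 4.2. Example 2: continuous covariates and response

Let $y$ be bounded with $\mathrm{Var}(y)\ge\eta$, and let $z_j\in[0,1]$ have conditional density
$$f_j\propto\exp\Big\{\Big(\alpha_j+\beta_jy+\sum_{k\in N_j}J_{jk}z_k\Big)z_j+\tau_jz_j^2\Big\}.$$
Let $\pi_j$ be a logistic function of $y$, and let all coefficients be bounded. Conditions (C1)–(C3) are again immediate. Integrating $t_j$ over $z_j$ recovers $\pi_j$, and division recovers $f_j$. Both operations are Lipschitz in $L_2$. Finally, $\mathrm{logit}\,\pi_j$ and the centered function $\log f_j-\int\log f_j\,d\mu_j$ are linear in the coefficients, with Gram matrices bounded below. Hence (C4) holds.

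## 5. Discussion

Under (C1)–(C4), draws from a single fitted model suffice for every complete-data analysis, at the cost of a constant fraction of the sample. The fitted model needs only constant accuracy in each local parameter, which is why order $\log p$ records are enough.

The result has limits. The constant $c$ given by our proof is small, and we have not studied the procedure numerically. An oracle property transferred by Theorem 2 refers to $m$ complete records, so it gives the root-$n$ rate but not observed-data efficiency. Some observed entries are replaced. Step 4 is easy for categorical covariates on a tree, but we do not claim that it is fast on every graph. A total variation error $\varepsilon$ in each of its draws adds $m\varepsilon$ to (3.1).

Condition (C3) excludes unbounded normal covariates, and (C2) excludes mechanisms in which one incomplete covariate governs the missingness of another. Removing these restrictions, and finding the largest possible $m/n$, are open problems.

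## Appendix: Proofs

Constants $c,C>0$ may change from line to line.

### A.1. Proof of Theorem 1

Let $K$ be the set of blocks kept. The joint density of $(z,K)$ is
$$f(z)\prod_{j\notin K}\frac{c_j}{w_j}\prod_{j\in K}\Big(1-\frac{c_j}{w_j}\Big)\ \propto\ \hat f(z)\prod_{j\notin K}c_j\prod_{j\in K}\{w_j(z_{B_j})-c_j\}.$$
The two products on the right depend only on $(K,z_U)$. Hence the law of $z$ given $(K,z_U)$ is $\hat f$ conditioned on $z_U$, which is also the conditional law of $z^*$. So $z^*$ and $z$ have the same law. $\square$

### A.2. Two lemmas on coins

A *$t$-coin* is a Bernoulli$(t)$ variable. A randomized routine has *cost* at most $a\ge1$ if, given everything that happened before it was called, the number $\nu$ of inputs it reads satisfies $Ee^{\nu/a}\le2$. Routines read only unused inputs.

Suppose a routine of cost $a$ obtains each input from a routine of cost $b$. Then the combined cost is at most $2ab$. Indeed, if $S_k$ counts the inputs read in the first $k$ inner calls, then $W_k=e^{S_k/b}2^{-k}$ is a supermartingale, and
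$$Ee^{S_\nu/(2ab)}\le(EW_\nu^{1/a})^{1/2}(E2^{\nu/a})^{1/2}\le2 .$$

We use the following case of the doubling theorem of Nacu and Peres (2005). There is one routine that, for every $t\in[1/8,7/16]$, turns independent $t$-coins into a $2t$-coin, and the number of coins it reads has an exponential tail, uniformly in $t$.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $0<R\le1$ and $A\ge1$. Let $g$ be a known function, holomorphic and bounded by $A$ on $\{u\in\mathbb C^d:\|u\|_\infty\le R\}$ and real at real points, with $\kappa\le g(0)\le1-\kappa$ for some $\kappa>0$. There are $C=C(d,A,\kappa)$ and a routine of cost at most $CR^{-C_0}$ that turns independent $(\frac12+u_l)$-coins, $l\le d$, into a $g(u)$-coin, for every real $u$ with $\|u\|_\infty\le R/C$.*

*Proof.* For $|x|\le1/12$, multiplication by an independent $3/4$-coin, doubling and complementation implement the chain
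$$\tfrac12+x\ \mapsto\ \tfrac38+\tfrac34x\ \mapsto\ \tfrac34+\tfrac32x\ \mapsto\ \tfrac14-\tfrac32x\ \mapsto\ \tfrac12-3x\ \mapsto\ \tfrac12+3x .$$
Both doublings act on probabilities in $[1/8,7/16]$.

Let $L$ be the least integer with $3^{-L}\le\kappa R/(2^dA)$. If $\|u\|_\infty\le3^{-L}/4$, then $L$ repetitions give a $(\frac12+3^Lu_l)$-coin at cost $C_1^L$, with $C_1$ absolute. Subtracting $1/2$ and multiplying by $3^{-L}$ gives a variable with mean $u_l$ and modulus $3^{-L}/2$.

Write $g(u)=\sum_\alpha g_\alpha u^\alpha$, so that $|g_\alpha|\le AR^{-|\alpha|}$. Draw a multi-index $\alpha$ with probability $2^{-|\alpha|-d}$. Let $V$ be a product of $|\alpha|$ independent variables of the above kind, with mean $u^\alpha$, and put
$$\tilde g=g(0)+1(\alpha\ne0)\,2^{|\alpha|+d}g_\alpha V .$$
Then $E\tilde g=g(u)$. For $\alpha\neq0$ we have $|\tilde g-g(0)|\le2^dA(3^{-L}/R)^{|\alpha|}\le\kappa$, so $\tilde g\in[0,1]$. Return a $\tilde g$-coin. The cost is at most $CC_1^L$, which proves the lemma with $C_0=\log_3C_1$. $\square$

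Donors have different covariate values, so they do not supply identically distributed coins. The next lemma removes this obstacle.

**Lemma 2.** *Let $A\geq1$, and let $X_1,X_2,\ldots$ be independent vectors in $\mathbb R^d$ with $\|X_i\|_\infty\le A$ and $EX_i=h_i(u)$, where $u\in\mathbb R^d$ is unknown. Suppose the $h_i$ are known, holomorphic and bounded by $A$ on $\{\|u\|_\infty\le1/A\}$, and real at real points. Suppose $h_i(0)=0$ and the derivative of $h_i$ at zero is the identity. There are $B,C,\delta>0$, depending only on $(d,A)$, and for each $l$ a routine of cost at most $C$ that turns the $X_i$ into a $(\frac12+u_l/B)$-coin whenever $\|u\|_\infty\le\delta$.*

*Proof.* Fix an integer $K>\max(C_0,1)$. Read the next $K$ vectors and label them $X_1,\ldots,X_K$. A product $X_{1,l_1}\cdots X_{k,l_k}$ has mean $u_{l_1}\cdots u_{l_k}$ plus terms of higher degree. Starting from $X_{1,l}$, subtract known multiples of such products to remove in turn the terms of degrees $2,\ldots,K-1$ from its mean. This gives a variable $Y_0$ and a known holomorphic function $e$ with
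$$EY_0=u_l+e(u),\qquad |Y_0|\le C_2,\qquad |e(u)|\le C_2\|u\|_\infty^K\quad(\|u\|_\infty\le 1/A).$$
By Cauchy's estimates and the Schwarz lemma, $C_2$ depends only on $(d,A)$.

Put $B=4C_2+2$, and let $\varepsilon>0$ be a small constant. With probability $1-\varepsilon$, set $Y=Y_0$. Otherwise use Lemma 1 to toss a $\{\frac12+e(u)/\varepsilon\}$-coin $\zeta$, and set $Y=Y_0-\zeta+\frac12$. Return a $(\frac12+Y/B)$-coin, noting that $\frac12+Y/B\in[1/4,3/4]$. The input coins for Lemma 1 are supplied by recursive calls to the present routine. If those coins are exact, then $EY=u_l$ and the output is exact.

Lemma 1 is applied here to $u'\mapsto\frac12+e(Bu')/\varepsilon$. This function equals $1/2$ at zero and is bounded by $3/2$ for $\|u'\|_\infty\le R=(\varepsilon/C_2)^{1/K}/B$. Its cost, counted in recursive calls, is at most $a=C\varepsilon^{-C_0/K}$. Since $K>C_0$, we can fix $\varepsilon$ so that $12\varepsilon a\le1$ and $BR\le1/A$. Then choose $\delta$ so that Lemma 1 applies.

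It remains to justify the recursion. Consider the version in which calls at depth $\ell$ are answered by genuine coins. All its calls are exact, by induction from depth $\ell$ upward. For a given call, let $\nu$ count that call and its descendants, omitting those at depth $\ell$. We claim that, given the past,
$$E(1+\varepsilon)^\nu\le1+3\varepsilon .$$
This is clear at depth $\ell$. Suppose it holds for the children of a call. Each possible output of a child has probability at least $1/4$. Conditionally also on that output, the child's expectation is therefore at most $1+12\varepsilon\le e^{1/a}$.

Let $\nu'$ be the number of children when Lemma 1 is invoked. Summing over their possible sequences of outputs bounds their joint contribution by $Ee^{\nu'/a}\le2$. Thus
$$E(1+\varepsilon)^\nu\le(1+\varepsilon)(1-\varepsilon+2\varepsilon)\le1+3\varepsilon,$$
which proves the claim.

Reaching depth $\ell$ requires $\nu\ge\ell$, and the probability of this tends to zero. The actual routine agrees with the truncated one unless that depth is reached. It therefore terminates, is exact, and obeys the same moment bound. It reads $K\nu$ vectors, so its cost is bounded. $\square$

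### A.3. Proof of Theorem 2

Let there be $n_1$ pilot records and $n_2$ donors. Write $b=(z_{N_j},v)$, and write $t_j(a,b;\theta)$ for $t_j(\theta)$ at $z_j=a$. Let $I_j$ indicate that all neighbors of $j$ are observed. By (C2), $P(I_j=1|v,z)$ depends only on $b$ and is at least $\rho^\Delta$. Given $b$ and $I_j=1$, the event $\{r_j=1,\ z_j\in da\}$ has probability $t_j(a,b;\theta_j)\mu_j(da)$.

*The pilot estimate.* Let $\delta>0$ be a constant to be fixed below. Let $\hat\theta_j$ minimize, over a finite net of $\Theta_j$, the pilot average of
$$L_j(\theta)=I_j\Big\{\int t_j(a,b;\theta)^2\mu_j(da)-2r_j\,t_j(z_j,b;\theta)\Big\}. \tag{A.1}$$
Since $f_j\le M$, condition (C4) gives
$$EL_j(\theta)-EL_j(\theta_j)=E\,I_j\!\int\{t_j(a,b;\theta)-t_j(a,b;\theta_j)\}^2\mu_j(da)\ge\rho^\Delta M^{-2}\|\theta-\theta_j\|^2 .$$
By (C3), the same difference is at most $C\|\theta-\theta_j\|^2$ near $\theta_j$. Take the mesh of the net to be a small multiple of $\delta$. The net then has bounded size, and $L_j$ is bounded. By Hoeffding's inequality, the vectors $u_j=\theta_j-\hat\theta_j$ satisfy
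$$\max_j\|u_j\|_\infty\le\delta \tag{A.2}$$
except with probability $Cpe^{-cn_1}$. From now on we condition on a pilot sample satisfying (A.2).

*The donors.* Color $G$ with $\Delta+1$ colors so that neighbors have different colors. Divide the donors evenly into one group per color. Covariate $j$ uses only the group of its own color. For the analysis, extend each group to an infinite sequence of independent records.

Let $\mathcal G$ be generated by the following data from every donor: $v$, and the pairs $(z_k,r_k)$ for all $k$ whose color differs from that of the donor's group. By (C1) and (C2), the remaining pairs $(z_j,r_j)$ are independent given $\mathcal G$, over both donors and covariates. Their conditional laws are as described at the start of this proof.

Let $\phi(a,b)$ be the gradient of $t_j(a,b;\theta)$ at $\hat\theta_j$, which is bounded by (C3). Split the group used by $j$ into batches of $D$ donors. For a batch, put
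$$\Gamma=\frac1D\sum_iI_{ij}\int\phi(a,b_i)\phi(a,b_i)^T\mu_j(da).$$
This matrix is observed and $\mathcal G$-measurable. Letting $\theta\to\theta_j$ in (C4) shows that the second moment matrix of the gradient at $\theta_j$ has least eigenvalue at least $1/M$. For small $\delta$, it follows that $E\Gamma$ has least eigenvalue at least $\rho^\Delta/(2M^2)$.

Call a batch *good* if $\Gamma$ has least eigenvalue at least $\rho^\Delta/(4M^2)$. For a large constant $D$, each batch is good with probability at least $1/2$. For fixed $j$ the batches are independent. Except with probability $Cpe^{-cn_2}$, every covariate therefore has at least $c_1n_2$ good batches among the actual donors.

From a good batch compute
$$X=\Gamma^{-1}\frac1D\sum_iI_{ij}\Big\{r_{ij}\phi(z_{ij},b_i)-\int\phi(a,b_i)\,t_j(a,b_i;\hat\theta_j)\,\mu_j(da)\Big\}.$$
Given $\mathcal G$, these vectors are bounded and independent over all batches and covariates. The conditional mean of $X$ is $h(u_j)$, where
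$$h(u)=\Gamma^{-1}\frac1D\sum_iI_{ij}\int\phi(a,b_i)\{t_j(a,b_i;\hat\theta_j+u)-t_j(a,b_i;\hat\theta_j)\}\,\mu_j(da).$$
This function is known, holomorphic and bounded for $\|u\|_\infty\le1/M$. It vanishes at zero, where its derivative is the identity. Thus Lemma 2 applies to the good batches of each covariate, conditionally on $\mathcal G$.

*Exactness.* The probabilities $\rho_0/\pi_j$ and $g_j$ are needed only when their data arguments are observed. They are then known functions of $u_j$, holomorphic and uniformly bounded for $\|u_j\|_\infty\le1/M$. At $u_j=0$, the first lies in $[\rho/2,1/2]$ and the second equals $1/2$.

Lemmas 1 and 2 therefore give coins with exactly these probabilities, at cost at most a constant $C_3$ counted in good batches, provided $\delta$ is small enough. None of the constants restricting $\delta$ depends on $\delta$, so we can now fix it.

With unlimited donors, each coin has its stated probability given $\mathcal G$, the target record, and all earlier steps. Hence (2.2), (2.3) and Theorem 1, applied conditionally on $v$, show that each output has law $P$ given $\mathcal G$ and the earlier outputs. The $m$ outputs have law exactly $P^{\otimes m}$.

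*The supply of donors.* Covariate $j$ needs at most $2m$ coins. The number $S_j$ of good batches it reads thus satisfies $Ee^{S_j/C_3}\le4^m$, and
$$P(S_j>c_1n_2)\le4^me^{-c_1n_2/C_3}.$$
Take $n_1=n_2=\lfloor n/3\rfloor$ and $m=\lfloor cn\rfloor$, with $c$ small. The actual procedure agrees with the one having unlimited donors unless some covariate runs out of good batches. A union bound, together with the failure probability of (A.2), proves (a).

For (b), Step 1 needs no donors. In Step 3, first toss a known $(1-\lambda)$-coin, and ask for a $g_j$-coin only if it succeeds. Then
$$Ee^{S_j/C_3}\le\{1+(1-\lambda)\}^m\le e^{(1-\lambda)n}.$$
The constants $c_1$, $C_3$ and $\delta$ can be chosen uniformly over $\rho\ge1/2$. Take $n_1=\lfloor(1-\lambda)n\rfloor$ and $n_2=\lfloor 2C_3(1-\lambda)n/c_1\rfloor$. Since
$$1-\lambda\le(\Delta+1)(1-\rho)^{1/(\Delta+1)},$$
the stated number of target records remains. All failure probabilities are at most $Cpe^{-cn}$, with $c$ depending on $\rho$. $\square$

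### A.4. Proof of Theorem 3

In each part we put a prior on $P$. We then give an event, depending on $P$, whose average probability tends to one for a genuine record $z$ and to zero for the output $z^*$. This proves the claim.

(a) Let the means $\theta_j$ be independent and uniform on $[1/4,3/4]$. For $0\le l\le n$, put
$$T_l(z)=p^{-1}\sum_j\theta_j^l(z_j-\theta_j).$$
By Hoeffding's inequality, $\max_l|T_l(z)|\le p^{-1/3}$ with probability tending to one.

The data on covariate $j$ form a column $o_j\in\{0,1,*\}^n$. Its probability $q_\theta(o)$ under mean $\theta$ is a polynomial in $\theta$ of degree at most $n$. Let $H(o)$ be the fraction of the columns equal to $o$ for which $z_j^*=1$, with $H(o)=0$ if there are none. Define the polynomial
$$g(\theta)=\sum_oH(o)q_\theta(o)-\theta .$$
The laws $q_0$ and $q_1$ both give mass $(1-\rho)^n$ to the empty column. Therefore $g(0)-g(1)\ge(1-\rho)^n$.

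Expand $g$ in the orthonormal Legendre polynomials of $[1/4,3/4]$. Up to degree $n$, the sums of the absolute values of their coefficients are at most $e^{Cn}$. It follows that
$$\max_{l\le n}\Big|2\int_{1/4}^{3/4}\theta^lg(\theta)\,d\theta\Big|\ge(1-\rho)^ne^{-C_4n} \tag{A.3}$$
for an absolute constant $C_4$.

Given the data and $z^*$, the $\theta_j$ are independent, each with its posterior law given $o_j$. With probability tending to one, every $T_l(z^*)$ is therefore within $p^{-1/3}$ of its conditional mean. With probability tending to one, the frequency of every column $o$ is also within $p^{-1/3}$ of its marginal probability. On these events,
$$\Big|T_l(z^*)-2\int_{1/4}^{3/4}\theta^lg(\theta)\,d\theta\Big|\le(3^n+1)p^{-1/3}\quad\text{for all }l\le n.$$
If $\log p\ge Cn$ with $C$ large, (A.3) gives $\max_l|T_l(z^*)|>p^{-1/3}$.

(b) Code the covariates as $\pm1$. Form $L=n^7$ disjoint groups of $q=n^2$ covariates, and put $a=n^{-3}$. Independently in each group, choose a pair $\{j,k\}$ and a sign $\sigma$ uniformly. Give that group density $1+\sigma az_jz_k$ relative to the uniform law. The groups are independent, and any remaining covariates are independent fair signs. This is an Ising model of maximum degree one.

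Let $T(z)$ be the average of $\sigma z_jz_k$ over the groups. Since $L^{-1/2}=o(a)$, a genuine record has $T(z)=a\{1+o_p(1)\}$.

Let $X$ be the $n\times q$ data matrix of one group, with missing entries set to zero and columns $X_j$. The likelihood ratio of $(\{j,k\},\sigma)$ to the uniform law is
$$\prod_i(1+\sigma aX_{ij}X_{ik})=1+\sigma aX_j^TX_k+O(a^2n^2).$$
Its prior average is $1+O(a^2n^2)$. For any sign vector $z^*$, the posterior mean of $\sigma z_j^*z_k^*$ is therefore
$$\frac a{q(q-1)}\sum_{j\ne k}z_j^*z_k^*X_j^TX_k+O(a^2n^2)\le\frac{a\|X\|_{op}^2}{q-1}+o(a).$$

Remove one column of the chosen pair, which lowers $\|X\|_{op}^2$ by at most $n$. The remaining entries are independent, centered and bounded, with variance $\rho$. The norm of that matrix is at most $\sqrt{\rho q}+C\sqrt n$ with probability at least $1-2e^{-n}$ (Vershynin (2018, Theorem 4.6.1)). Thus $\|X\|^2_{op}\le\{\rho+o(1)\}q$ in all groups, with probability tending to one.

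Given the data and $z^*$, the hidden pairs and signs are independent across groups. Chebyshev's inequality now gives $T(z^*)\le a\{\rho+o_p(1)\}$. The event $T>a(1+\rho)/2$ separates the two laws. $\square$

### A.5. Proof of Theorem 4

We may assume $\log(np)\le\sqrt n$, since the bound is otherwise trivial. Then $pe^{-cn}\le C/n$.

First we simplify the mechanism. Let $n_y$ be the number of records with response $y$. For each $j$ and $y$, draw an independent Binomial$(n_y,\rho/2)$ count, and retain that many of the observed entries, chosen uniformly. There are enough entries except with probability $Cpe^{-cn}$. Up to this error, entries are now observed independently with probability $\rho/2$, independently of $(y,z)$.

From the first half of the sample, estimate $P(y=1|z_U)$ by available-case frequencies for every $U$ with $|U|\le2s$. All cell probabilities are bounded below. With probability at least $1-C/n$, all errors are therefore at most
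$$a=C\{\log(np)/n\}^{1/2}.$$

Choose a logistic model with coefficients bounded by $M$ and support $H$, $|H|\le s$, that matches these estimates to within $a$ for every such $U\supseteq H$. The true model qualifies. Take $U$ to be the union of $H$ and the true support. The two models then give probabilities within $2a$ of each other for every $z_U$, so their coefficients differ by at most $Ca$. Hence
$$e(z)=\sum_{j\notin H}\beta_jz_j\quad\text{satisfies}\quad|e(z)|\le Ca .$$

Condition on the first half. Let $f_H(y|z_H)$ be the true logistic model with its slopes outside $H$ set to zero, and let $\mu(z_H)=f_H(1|z_H)$. Taylor's theorem gives
$$f(y|z)=f_H(y|z_H)\exp\big[\{y-\mu(z_H)\}e(z)+O(a^2)\big].$$
Let $P'$ have density proportional to
$$f(z)\,f_H(y|z_H)\exp\big[\{y-\mu(z_H)\}e(z)\big].$$
Then $dP'/dP=1+O(a^2)$ uniformly, so the squared Hellinger distance is $O(a^4)$. Samples of size at most $n$ from $P$ and $P'$ thus differ by at most $C\sqrt n\,a^2$ in total variation.

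Under $P'$, the variable $v=(y,z_H)$ takes at most $2^{s+1}$ values, each with probability bounded below. Given $v$, the other covariates follow an Ising model on the graph with $H$ removed, with bounded external fields that depend on $v$. Let $\theta_j$ consist of the interactions at $j$ and its external field for each value of $v$. Conditions (C1)–(C4) then hold, with $\pi_j=\rho/2$.

Except with probability $Ce^{-cn}$, a constant fraction of the second half has $z_H$ observed, and this selection is independent of the data values. Apply Theorem 2 under $P'$ to those records. Replacing $P'$ by $P$, in both the input and the target, adds at most $C\sqrt n\,a^2\le C\log(np)/\sqrt n$. $\square$

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. Ser. B* **36**, 192-236.

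Brook, D. (1964). On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. *Biometrika* **51**, 481-483.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. Roy. Statist. Soc. Ser. B* **80**, 551-577.

Chandrasekher, K. A., El Alaoui, A. and Montanari, A. (2020). Imputation for high-dimensional linear regression. arXiv:2001.09180.

Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Statist.* **14**, 2338-2361.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* **154**, 1-15.

Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm. *Phys. Rev. D* **38**, 2009-2012.

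Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Garcia, R. I., Ibrahim, J. G. and Zhu, H. (2010). Variable selection for regression models with missing data. *Statist. Sinica* **20**, 149-165.

Goel, S., Kane, D. M. and Klivans, A. R. (2019). Learning Ising models with independent failures. *Proc. 32nd Conference on Learning Theory*.

Higdon, D. M. (1998). Auxiliary variable methods for Markov chain Monte Carlo with applications. *J. Amer. Statist. Assoc.* **93**, 585-595.

Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.* **48**, 3021-3042.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4**, 213-219.

Koyuncu, D. and Yener, B. (2022). Missing value knockoffs. arXiv preprint.

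Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* **35**, 1419-1455.

Li, Y., Miao, W., Shpitser, I. and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics* **79**, 3203-3214.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* **40**, 1637-1664.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Maclaurin, D. and Adams, R. P. (2014). Firefly Monte Carlo: exact MCMC with subsets of data. *Proc. 30th Conference on Uncertainty in Artificial Intelligence*.

Meng, X. L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statist. Sci.* **9**, 538-558.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* **15**, 93-115.

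Ray Choudhury, J., Verchand, K. A., Samworth, R. J. and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

Rubin, D. B. (1987). *Multiple Imputation for Nonresponse in Surveys*. Wiley, New York.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *J. Multivariate Anal.* **174**, 104526.

Zhao, J., Yang, Y. and Ning, Y. (2018). Penalized pairwise pseudo likelihood for variable selection with nonignorable missing data. *Statist. Sinica* **28**, 2125-2148.
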